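# Separating minimum entropy pursuit from quantized MAP in compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian minimum entropy pursuit (L-MEP) is a universal compressed sensing decoder. Jalali showed that linearizing its entropy penalty leads to the Bayesian decoder Q-MAP, and that linearization preserves the guarantee of recovery above the upper information dimension. We determine how far this common guarantee can be improved, for sources on the unit interval, noiseless Gaussian measurements, and the parameters prescribed in that work. For every stationary $\Psi^*$-mixing source, the threshold sampling rate of L-MEP is exactly the *lower* information dimension, and that of Q-MAP is never smaller. No other relation holds: for all $0\le\alpha\le\beta\le1$, some memoryless source has L-MEP threshold $\alpha$ and Q-MAP threshold $\beta$. The decoders also differ on a sparse signal that is perturbed by small noise of level $\sigma$ and then clipped. At rates between the sparsity and one, L-MEP has error of order $\sigma$, while the error of Q-MAP is bounded below independently of $\sigma$. Finally, ergodicity can replace mixing in the guarantee for L-MEP, but not in the guarantee for its linearization at the empirical distribution of the input.

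## I. Introduction

A compressed sensing decoder estimates a vector $X^n$ from $m<n$ linear measurements $Y^m=AX^n$. When $X^n$ comes from a stationary source, a Bayesian decoder uses the law of the source, and a universal decoder does without it. This paper compares one decoder of each kind. Both minimize a cost of the form

$$f(u)+\frac{\lambda}{n^2}\|Au-Y^m\|^2 \tag{1}$$

over vectors $u$ with $b$-bit entries. In Lagrangian minimum entropy pursuit (L-MEP) [2], which builds on [3], [4], the penalty $f$ is the conditional empirical entropy. In quantized maximum a posteriori (Q-MAP) decoding [5], it is a linear function of the empirical distribution of $u$, with weights computed from the law of the source.

Jalali [1] linked the two by replacing the entropy with a tangent at one of three points:

1. the empirical distribution of an L-MEP solution;
2. the empirical distribution of the quantized input;
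3. the true distribution, which gives Q-MAP.

The first choice returns an L-MEP solution. For $\Psi^*$-mixing sources, the other two share the known guarantee of L-MEP, which is recovery at sampling rates above the upper information dimension. On this basis, [1] describes all these decoders as having the same asymptotic performance.

These guarantees are sufficient conditions. We show that the actual requirements agree for mixing sources whose information dimension exists, and that otherwise they can be as far apart as possible. For mixing sources the threshold of L-MEP is the lower information dimension, and no deterministic penalty in (1) does better. The second and third linearizations can need the full upper dimension. In the extreme case, L-MEP recovers a memoryless source at every rate in $(0,1)$, and Q-MAP, which knows the law, recovers it at none.

One fact from linear programming, familiar from [6], drives both effects. If a box contains a point that matches $m$ linear measurements, then it contains such a point with all but $m$ coordinates at the ends of their ranges. Applied to a small dyadic box around $X^n$, this gives a candidate close to the signal whose entropy is low. A tangent taken at the source distribution need not see that this candidate is cheap. Applied to the whole cube, the same fact gives a candidate far from the signal, which the tangent may prefer.

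The closest earlier converse is due to Gutman and Śpiewak [7]. They proved that no decoder succeeds below the information dimension of a $\Psi^*$-mixing source whose finite-dimensional marginals have local dimensions almost everywhere. That hypothesis makes the upper and lower dimensions equal, so it excludes a separation of thresholds. They also note that it is unknown whether the universal guarantee of [2] extends to ergodic sources. Theorem 5 below gives this extension for L-MEP. Source-dependent decoders were already known to reach the rate-distortion dimension [8], which equals the information dimension rate [9]. That MAP estimation with the correct prior can lose to another estimator is known in other settings, for example for Laplace priors [10].

Section II fixes definitions. Section III compares the thresholds, and Section IV treats resolution, perturbed signals and memory. All proofs are in Section V, and Section VI closes with open questions.

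## II. Background

### A. Notation

The source alphabet $\mathcal X$ is $[0,1)$ or $[0,1]$. For an integer $j\ge0$, let $[x]_j=2^{-j}\lfloor2^jx\rfloor$, applied coordinatewise to vectors, and let $\mathcal X_j=\{[x]_j:x\in\mathcal X\}$. We write $x_i^l=(x_i,\dots,x_l)$ and $x^l=x_1^l$. Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean or operator norm. The error of an estimate $u$ is

$$\Delta(u)=\|u-X^n\|/\sqrt n .$$

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### B. Information dimensions

For a stationary source, the lower and upper information dimensions [2] are

$$\underline d_o=\lim_{k\to\infty}\liminf_{j\to\infty}\frac{H([X_{k+1}]_j\mid[X^k]_j)}{j},\qquad \bar d_o=\lim_{k\to\infty}\limsup_{j\to\infty}\frac{H([X_{k+1}]_j\mid[X^k]_j)}{j}.$$

Both limits in $k$ are limits of nonincreasing sequences. Let $H_j$ be the entropy rate of the process $([X_i]_j)_i$. The lower information dimension rate [9] is $\underline d_{\rm r}=\liminf_j H_j/j$. Since conditioning reduces entropy, $\underline d_{\rm r}\le\underline d_o$.

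### C. Conditional empirical entropy and its linearizations

For $u\in\mathcal X_b^n$, let $U^{k+1}=u_{i-k}^i$ with $i$ uniform on $\{k+1,\dots,n\}$. The law of $U^{k+1}$ is the *type* of $u$. For weights $w:\mathcal X_b^{k+1}\to[0,\infty]$, define

$$\hat H_k(u)=H(U_{k+1}\mid U^k),\qquad c_w(u)=\mathrm E\,w(U^{k+1}).$$

The weights of a law $q$ on $\mathcal X_b^{k+1}$ are $w(a^{k+1})=-\log q(a_{k+1}\mid a^k)$, with value $+\infty$ on words of probability zero. Nonnegativity of relative entropy shows that such weights satisfy

$$c_w(u)\ge\hat H_k(u), \tag{2}$$

with equality when $q$ is the type of $u$.

### D. $\Psi^*$-mixing processes

Let $\psi^*(g)$ be the smallest constant such that $\mathrm P(\mathcal A\cap\mathcal B)\le\psi^*(g)\mathrm P(\mathcal A)\mathrm P(\mathcal B)$ whenever $\mathcal A$ depends on $(X_i)_{i\le0}$ and $\mathcal B$ depends on $(X_i)_{i\ge g}$. A stationary source is $\Psi^*$-mixing if $\psi^*(g)\to1$. Such sources are ergodic, and they include all i.i.d. sources.

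## III. L-MEP versus Q-MAP

We use the parameters of [1, Theorems 2 and 4] throughout. For a fixed $r>1$,

$$b=\lfloor r\log\log n\rfloor,\qquad \lambda=(\log n)^{2r},\qquad k\to\infty,\qquad k=o\Big(\frac{\log n}{\log\log n}\Big). \tag{3}$$

The sampling rate is a fixed $R\in(0,1)$, and $m=\lceil Rn\rceil$. Unless stated otherwise, $A$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $X^n$.

We compare three decoders, each minimizing (1) over $\mathcal X_b^n$.

- **L-MEP** uses $f=\hat H_k$.
- **Q-MAP** uses $f=c_w$ with the weights of the law of $[X^{k+1}]_b$.
- The **input-weighted decoder** of [1, Theorem 4] uses $f=c_w$ with the weights of the type of $[X^n]_b$.

We call the last two the *linearized decoders*. By [1, Theorem 3], linearizing at an L-MEP solution produces only L-MEP minimizers, so our statements about L-MEP cover that choice as well.

A decoder *succeeds* at rate $R$ if the largest error among its minimizers tends to zero in probability. Its *threshold* is the least $R_0\in[0,1]$ such that it succeeds at every $R\in(R_0,1)$. Denote the three thresholds by $R_{\rm LMEP}$, $R_{\rm QMAP}$ and $R_{\rm in}$. Our failure statements apply to every minimizer, so tie-breaking plays no role.

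**Question 1.** Are these thresholds equal? If not, how can they differ?

The first theorem identifies one threshold and confines the other two.

**Theorem 1.** *For every stationary $\Psi^*$-mixing source on $\mathcal X$,*

$$R_{\rm LMEP}=\underline d_o,\qquad \underline d_o\le R_{\rm QMAP}\le\bar d_o,\qquad \underline d_o\le R_{\rm in}\le\bar d_o .$$

*Moreover, for each $R<\underline d_o$ there is $\zeta>0$ with the following property. For any deterministic family of $2^{o(n)}$ penalties $f:\mathcal X_b^n\to\mathbb R\cup\{+\infty\}$, none identically infinite, w.h.p. every minimizer of (1), for every $f$ in the family, has error greater than $\zeta$.*

Section V-B contains the proof. The upper bounds $\bar d_o$ are essentially those of [1], [5]. The next theorem, our main result, shows that they are attained whatever the value of $\underline d_o$.

**Theorem 2.** *For all $0\le\alpha\le\beta\le1$ there is an i.i.d. source on $[0,1)$ with*

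$$R_{\rm LMEP}=\underline d_o=\alpha,\qquad R_{\rm QMAP}=R_{\rm in}=\bar d_o=\beta .$$

*The failure does not depend on the matrix. There is an infinite set $\mathcal S$ of block lengths, and for each $R<\beta$ a constant $c>0$, such that the following holds w.h.p. along $\mathcal S$. For every $m\times n$ matrix with $\|A\|\le3\sqrt n$, every minimizer of either linearized decoder has error at least $c$.*

Section V-C contains the proof. Together, the theorems show that the pairs $(R_{\rm LMEP},R_{\rm QMAP})$ of $\Psi^*$-mixing sources fill exactly the triangle $0\le\alpha\le\beta\le1$. Thus $\bar d_o$ can be lowered to $\underline d_o$ in [1, Theorem 2], and no further. In [1, Theorems 4, 6 and 7], all of which cover the input-weighted decoder, it cannot be replaced by any smaller function of $(\underline d_o,\bar d_o)$.

**Remark 1.** The proof of failure also applies to fixed $k$ and to any smaller $\lambda$. It does use the prescribed $b$. We do not claim that Q-MAP fails when its resolution is tuned to the source.

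## IV. Resolution, perturbations and memory

L-MEP has an advantage because it can work at any resolution $j\le b$, although it is given only $b$.

**Theorem 3.** *Fix $R\in(0,1)$.*

*(i) Uniformly over deterministic inputs $X^n\in\mathcal X^n$, w.h.p. every L-MEP minimizer $u$ satisfies*

$$\log\Delta(u)\le\min_{0\le j\le b}\Big\{\frac{\hat H_k([X^n]_j)+149}{R}-j\Big\}.$$

*(ii) If the source is i.i.d., then w.h.p. the resolution $J=\min\{b,\lfloor-\log\Delta(u)\rfloor\}$ of every L-MEP minimizer $u$ satisfies*

$$H_J-RJ\le\min_{0\le j\le b}\{H_j-Rj\}+158 .$$

Section V-A contains the proof. The function $H_j-Rj$ is a discrete analogue of the potential in replica formulas for the minimum mean square error; see [11].

When $\alpha<\beta$, the sources in Theorem 2 have oscillating entropy profiles, and the failure is shown along a subsequence.

**Question 2.** Can the decoders differ on an ordinary source, at all large block lengths?

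They can, if we compare their errors on an approximately sparse signal with a bounded range.

**Theorem 4.** *Let $0<p<R<1$ and fix $0<\sigma\le(1-R)/8$. Let the source be i.i.d. on $[0,1]$ with*

$$X_1=\min\{1,\max\{0,S+\sigma Z\}\},\qquad S\sim(1-p)\delta_{1/2}+p\,\mathrm{Unif}[0,1],$$

*where $Z\sim\mathcal N(0,1)$ is independent of $S$. There is $K$, depending only on $p$ and $R$, such that w.h.p.:*

*(i) every L-MEP minimizer has error between $\sigma/K$ and $K\sigma$;*

*(ii) every minimizer of either linearized decoder has error at least $(1-R)^{3/2}/32$.*

Section V-D contains the proof. A sample is clipped with probability at most $2\sigma$, yet Q-MAP pushes a fraction at least $1-R-o(1)$ of its estimate toward the ends of the range.

**Question 3.** Is the mixing assumption needed?

**Theorem 5.**

*(i) For every stationary ergodic source on $\mathcal X$, L-MEP succeeds at every $R\in(\underline d_{\rm r},1)$.*

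*(ii) There is a stationary ergodic source with $H_j/j\to0$ that has the following property. For every $R<1$ there is $c>0$ such that w.h.p. every minimizer of either linearized decoder has error at least $c$.*

*(iii) For each $d\in(0,1)$ there is a stationary ergodic source with $\bar d_o\le d$ that has the following property. For every $R<1$ there is $c>0$ such that, with probability at least $d^2-o(1)$, every minimizer of the input-weighted decoder has error at least $c$.*

Section V-E contains the proof. Parts (i) and (ii) give thresholds $0$ and $1$ with no passage to a subsequence. Part (iii) shows that [1, Theorem 4] becomes false if mixing is replaced by ergodicity.

## V. Proofs

Throughout, $n$ is large, $\rho=m/n$, and $L(u)$ is the L-MEP cost. From (3),

$$4^b\le\lambda\le4^{b+1},\qquad |\mathcal X_b|^{k+1}=n^{o(1)},\qquad n<2^{2^{b+1}}.$$

We use four standard facts.

**(F1)** For Gaussian $A$, $\|A\|\le3\sqrt n$ w.h.p. [12].

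**(F2)** If $V$ has law $p$ on at most $M$ points, then $\mathrm P(-\log p(V)>\log M+t)\le2^{-t}$.

**(F3)** A ball of radius $t\sqrt l$ in $\mathbb R^l$ has volume at most $(t\sqrt{2\pi e})^l$. Hence a ball of radius $2^{-j}\sqrt n$ in $\mathbb R^n$ meets at most $2^{4n}$ cells of the quantizer $[\cdot]_j$, because those cells lie in the ball of twice the radius.

**(F4)** There are at most $(n+1)^{|\mathcal X_b|^{k+1}}=2^{o(n)}$ types, and $\sum_{u\in\mathcal X_b^n}2^{-n\hat H_k(u)}\le2^{o(n)}$. Indeed, if $u$ has type $q$, then $2^{-n\hat H_k(u)}\le\prod_{i>k}q(u_i\mid u_{i-k}^{i-1})$. For fixed $q$, these products sum to at most $|\mathcal X_b|^k$.

### A. Proof of Theorem 3

The first lemma supplies the candidates used in all our comparisons.

**Lemma 1.** *Let $\|A\|\le3\sqrt n$, and let $l_i,h_i\in\mathcal X_b$ satisfy $l_i\le[X_i]_b\le h_i$. There is $u\in\mathcal X_b^n$ such that $l_i\le u_i\le h_i$ for all $i$, $u_i\in\{l_i,h_i\}$ for all but at most $m$ indices, and*

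$$\frac{\lambda}{n^2}\|Au-Y^m\|^2\le144 .$$

*Proof.* The polytope $\{v:Av=A[X^n]_b,\ l_i\le v_i\le h_i\}$ contains $[X^n]_b$, so it has an extreme point $v$. Suppose more than $m$ coordinates of $v$ were strictly between their bounds. A nonzero $z\in\ker A$ would be supported on those coordinates, and $v\pm\epsilon z$ would lie in the polytope for small $\epsilon$. This contradicts extremality.

Take $u=[v]_b$. Then

$$\|A(u-X^n)\|\le\|A\|\big(\|u-v\|+\|[X^n]_b-X^n\|\big)\le6n2^{-b},$$

and $\lambda\le4^{b+1}$ finishes the proof. ∎

The second lemma is a weighted form of the counting argument of [2], [4].

**Lemma 2.** *Fix $X^n$, a set $\mathcal U\subset\mathcal X_b^n$ and a real number $h$ with $\sum_{u\in\mathcal U}2^{-n(\hat H_k(u)-h)}\le1$. With probability at least $1-2^{-m}$, every $u\in\mathcal U$ satisfies*

$$L(u)\ge h+\rho\big(b+\log\Delta(u)\big)-2 .$$

*Proof.* We may assume $u\ne X^n$. Put $\xi=\hat H_k(u)-h\ge0$ and $t=2^{-2\xi/\rho}/(4e)$. The ratio $\|A(u-X^n)\|^2/\|u-X^n\|^2$ is a $\chi^2_m$ variable, and the Chernoff bound gives

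$$\mathrm P(\chi^2_m\le tm)\le(et)^{m/2}=2^{-m}2^{-n\xi}.$$

By a union bound, with probability at least $1-2^{-m}$ the residual term $z=\lambda n^{-2}\|Au-Y^m\|^2$ is at least $4^b\rho t\,\Delta(u)^2$ for every $u\in\mathcal U$. Since $y\ge\log y$ for $y>0$,

$$z\ge\frac\rho2\log\frac{2z}{\rho}\ge\rho\big(b+\log\Delta(u)\big)-\xi-\frac\rho2\log(2e).$$

Now use $L(u)=h+\xi+z$. ∎

*Proof of (i).* Fix $0\le j\le b$. Apply Lemma 1 with $l_i$ and $h_i$ the smallest and largest symbols $a\in\mathcal X_b$ with $[a]_j=[X_i]_j$. There are at most $2^{b-j}$ such symbols, and the resulting $u$ satisfies $[u]_j=[X^n]_j$.

Let $U^{k+1}$ be a random window of $u$. Let $T$ record whether $U_{k+1}$ is the smallest symbol of its $j$-bit cell, the largest, or neither. Then

$$\begin{aligned}\hat H_k(u)&\le H([U_{k+1}]_j\mid[U^k]_j)+H(T)+H(U_{k+1}\mid[U_{k+1}]_j,T)\\&\le\hat H_k([X^n]_j)+\log3+\frac{m}{n-k}(b-j).\end{aligned}$$

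Since $kb=o(n)$, the event in (F1) implies

$$\min L\le\hat H_k([X^n]_j)+\rho(b-j)+146\qquad(0\le j\le b). \tag{4}$$

By (F4), Lemma 2 applies with $\mathcal U=\mathcal X_b^n$ and $h=-1$. So w.h.p.

$$L(u)\ge\rho\big(b+\log\Delta(u)\big)-3\qquad\text{for all }u\in\mathcal X_b^n. \tag{5}$$

Combining (4), (5) and $\rho\ge R$ proves (i).

*Proof of (ii).* Let $p_j$ be the law of $[X_1]_j$. Let $\mathcal T$ be the event that $-\frac1n\sum_i\log p_j([X_i]_j)$ is within $1$ of $H_j$ for all $j\le b$. By (F2) and Chebyshev's inequality, $\mathrm P(\mathcal T^c)=O(b^3/n)$. On $\mathcal T$, inequality (2) gives $\hat H_k([X^n]_j)\le\frac n{n-k}(H_j+1)\le H_j+2$. By (4), w.h.p.

$$\min L\le H_j+\rho(b-j)+148\qquad(0\le j\le b). \tag{6}$$

Let $\mathcal U_j=\{u:\Delta(u)\le2^{-j}\}$, a set that depends on $X^n$ only. By (F3), each fixed $u$ satisfies $\mathrm P(\mathcal T,\ u\in\mathcal U_j)\le2^{-n(H_j-5)}$. Therefore (F4) and Markov's inequality show that w.h.p.

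$$\sum_{u\in\mathcal U_j}2^{-n(\hat H_k(u)-H_j+6)}\le1\qquad(0\le j\le b). \tag{7}$$

Condition on $X^n$, and apply Lemma 2 to each $\mathcal U_j$ with $h=H_j-6$. A vector $u$ of resolution $J<b$ lies in $\mathcal U_J$ and has $\log\Delta(u)>-J-1$. Hence

$$L(u)\ge H_J+\rho(b-J)-9 .$$

If $J=b$, this bound follows directly from (7), which forces $\hat H_k(u)\ge H_b-6$. Comparing with (6), and using $(\rho-R)b\to0$, proves (ii). ∎

### B. Proof of Theorem 1

*Upper bounds.* Theorem 5(i), which is deduced from Theorem 3 alone in Section V-E, gives $R_{\rm LMEP}\le\underline d_{\rm r}\le\underline d_o$.

For either linearized decoder, compare a minimizer $u$ with $[X^n]_b$, whose residual term is at most $36$ under (F1). By (2) and (5), w.h.p.

$$\rho\big(b+\log\Delta(u)\big)\le c_w([X^n]_b)+39 .$$

It therefore suffices to show that $c_w([X^n]_b)\le(\bar d_o+\epsilon)b$ w.h.p. for each $\epsilon>0$. By (2), this quantity is no larger for the input weights than for the Q-MAP weights, so consider the latter.

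The variables $W_i=w([X_{i-k}^i]_b)/b$ are nonnegative. Their mean is $H([X_{k+1}]_b\mid[X^k]_b)/b\le\bar d_o+o(1)$, and their second moments are bounded by (F2). If $|i-i'|\ge k+g$, then $\mathrm EW_iW_{i'}\le\psi^*(g)(\mathrm EW_i)^2$. So their average has variance $O((k+g)/n)+O(\psi^*(g)-1)$. Letting $n\to\infty$ and then $g\to\infty$ proves the claim.

*Lower bounds.* It is enough to prove the last assertion of the theorem, since by (F4) the input weights take only $2^{o(n)}$ values. The first two steps adapt the energy method of [7] to a finite range of scales. Fix $R<\gamma<\underline d_o$.

**Step 1: typical cells have small mass.** Let $\mathcal T$ be the set of $x\in\mathcal X^n$ such that

$$\mathrm P([X^n]_j=[x]_j)\le2^{-\gamma nj}\qquad\text{for all } j_0\le j\le n^2 .$$

We show that $X^n\in\mathcal T$ w.h.p. for a suitable constant $j_0$. Put $\epsilon=(\underline d_o-\gamma)/4$, and make the following choices in order:

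- $g$ such that $\psi:=\psi^*(g)\le e^{\epsilon^2/56}$;
- $l$ such that $\frac l{l+g}(\underline d_o-2\epsilon)>\underline d_o-3\epsilon$;
- $j_0\ge1/\epsilon$ such that $H([X^l]_j)\ge(\underline d_o-\epsilon)lj$ for all $j\ge j_0$.

The last choice is possible because $H([X^l]_j)\ge l\,H([X_l]_j\mid[X^{l-1}]_j)$.

Take $N=\lfloor n/(l+g)\rfloor$ blocks $V_1,\dots,V_N$ of $[X^n]_j$, each of length $l$ and separated by $g$ symbols. If $p$ is their common law, their joint law is at most $\psi^Np^{\otimes N}$. The variables $I_t=-\log p(V_t)/(lj)$ are nonnegative and have mean at least $\underline d_o-\epsilon$. By (F2), $\mathrm P(I_t>2+y)\le2^{-y}$, so $\mathrm EI_t^2\le14$.

Apply the Chernoff bound under $p^{\otimes N}$, using $e^{-y}\le1-y+y^2/2$ for $y\ge0$. This gives

$$\mathrm P\Big(\sum_tI_t\le N(\underline d_o-2\epsilon)\Big)\le\psi^Ne^{-N\epsilon^2/28}\le e^{-N\epsilon^2/56}.$$

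Outside this event, the $j$-bit cell containing $X^n$ has mass at most

$$\psi^N2^{-Nlj(\underline d_o-2\epsilon)}\le2^{n-nj(\underline d_o-3\epsilon)}\le2^{-\gamma nj}.$$

A union bound over $j\le n^2$ proves the claim. By (F3), for every $z\in\mathbb R^n$,

$$\mathrm P\big(X^n\in\mathcal T,\ \|X^n-z\|\le2^{-j}\sqrt n\big)\le2^{n(4-\gamma j)}\qquad(j_0\le j\le n^2). \tag{8}$$

Let $\mathcal G$ be the event that $X^n\in\mathcal T$ and $\|A\|\le3\sqrt n$.

**Step 2: decoding from rounded measurements fails.** Partition $\mathbb R^m$ into cubes of side $\tau=2^{-n^2}\sqrt n$. Let $\tilde Y$ be the lower corner of the cube containing $Y^m$, and let $\phi(A,\tilde Y)$ be any estimate. For an integer $s\ge j_0$, let $P_s$ be the probability that $\mathcal G$ holds and $\Delta(\phi)\le2^{-s-1}$.

On $\mathcal G$ we have $\|Y^m\|\le3n$. The cubes that can occur lie in a ball of radius $4n$, so by (F3) their number is at most $M=(17/\sqrt R)^m2^{mn^2}$. Split the success event according to the cube, and apply the Cauchy–Schwarz inequality over the cubes and over $A$. With $X'$ an independent copy of $X^n$, we obtain

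$$P_s^2\le M\,\mathrm P\big(X'\in\mathcal T,\ \|X^n-X'\|\le2^{-s}\sqrt n,\ \|A(X^n-X')\|_\infty\le\tau\big).$$

If $2^{-j-1}<\|X^n-X'\|/\sqrt n\le2^{-j}$, the last condition has probability at most $2^{m(j+1-n^2)}$ over $A$. The same bound with $j=n^2$ trivially covers all smaller distances. By (8),

$$P_s^2\le M\sum_{j=s}^{n^2}2^{n(4-\gamma j)}2^{m(j+1-n^2)}\le\Big(\frac{544}{\sqrt R}\Big)^n\sum_{j\ge s}2^{-nj(\gamma-\rho)}.$$

Since $\rho\to R<\gamma$, there is a constant $s$ such that $P_s\le2^{-n}$ for all large $n$ and all $\phi$. Put $\zeta=2^{-s-2}$.

**Step 3: rounding does not matter.** Fix a penalty $f$, and let $u'$ be the lexicographically first minimizer of (1) with $\tilde Y$ in place of $Y^m$. By Step 2, $\mathrm P(\mathcal G,\ \Delta(u')\le2\zeta)\le2^{-n}$.

Suppose that $\mathcal G$ holds, that $\Delta(u')>2\zeta$, and that some minimizer $u$ for $Y^m$ has $\Delta(u)\le\zeta$. Rounding changes each squared residual by at most $7n^22^{-n^2}$. The optimality of $u$ and $u'$ then forces

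$$G:=\|A(u'-X^n)\|^2-\|A(u-X^n)\|^2\in\big[c,\ c+14n^22^{-n^2}\big],$$

where $c=n^2(f(u)-f(u'))/\lambda$.

Now fix $X^n$ and any pair $u,u'$ with these errors, and write $v=u-X^n$, $v'=u'-X^n$. The matrix $v'v'^{\mathsf T}-vv^{\mathsf T}$ has rank at most two and trace at least $3\zeta^2n\ge2$. It therefore has an eigenvalue $\kappa\ge1$. Diagonalizing shows that $G$ is $\kappa\chi_m^2$ plus an independent variable, so its density is at most $1/2$. A union bound over at most $4^{n(b+1)}$ pairs bounds the probability of the situation above by $7n^24^{n(b+1)}2^{-n^2}\le2^{-n}$.

Thus, for each $f$, the probability that $\mathcal G$ holds and some minimizer has error at most $\zeta$ is at most $2^{1-n}$. Sum over the family and use $\mathrm P(\mathcal G)\to1$. ∎

### C. Proof of Theorem 2

For a spike-and-slab prior, the Q-MAP penalty counts the coordinates that are off the spike [5]. We arrange for it to count the coordinates that are away from the ends of the alphabet.

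Fix $\theta\in(0,1/4)$. Call the smallest and largest elements of $\mathcal X_b$ the *end symbols*. Nonnegative weights $w$ are *$\eta$-saturating* if

$$\begin{aligned}w(a^{k+1})&\le(1+\eta)b&&\text{for all }a^{k+1},\\ w(a^{k+1})&\le\eta b&&\text{if }a_{k+1}\text{ is an end symbol},\\ w(a^{k+1})&\ge(1-\eta)b&&\text{if }a_{k+1}\in[\theta,1-\theta].\end{aligned}$$

A law $\mu$ on $\mathcal X_b$ is $\eta$-saturating if the weights $-\log\mu(a_{k+1})$ are. Such laws form a convex set.

**Lemma 3.** *Let the source be stationary and ergodic, with $\pi:=\mathrm P(2\theta\le X_1\le1-2\theta)>R$. Let $\eta_n\to0$. Then w.h.p., for every $A$ with $\|A\|\le3\sqrt n$ and all $\eta_n$-saturating weights $w$, every minimizer of (1) with $f=c_w$ satisfies*

$$\Delta^2\ge\theta^2(\pi-R)/2 .$$

*Proof.* Apply Lemma 1 with $l_i,h_i$ the end symbols. The resulting vector has cost at most $\frac m{n-k}b+\eta_nb+144=(R+o(1))b$. A vector with $N$ coordinates in $[\theta,1-\theta]$ has cost at least $\frac{N-k}{n-k}(1-\eta_n)b$. So every minimizer has $N\le(R+o(1))n$.

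By the ergodic theorem, w.h.p. $X^n$ has at least $(\pi-o(1))n$ coordinates in $[2\theta,1-2\theta]$. At least $(\pi-R-o(1))n$ coordinates therefore have error at least $\theta$. ∎

**Lemma 4.** *Suppose that $[X_1]_b,\dots,[X_n]_b$ are independent with $\eta$-saturating laws $\mu_1,\dots,\mu_n$, where $\eta\le1$. Then w.h.p., uniformly in these laws, the input weights are $(\eta+2/b)$-saturating.*

*Proof.* Let $N(a^{k+1})$ count the occurrences of $a^{k+1}$ in $[X^n]_b$. Its mean is at least $(n-k)2^{-2b(k+1)}=n^{1-o(1)}$. Disjoint windows are independent, so its variance is at most $2k+1$ times its mean. By Chebyshev's inequality and a union bound over $n^{o(1)}$ words, w.h.p. every count is between $1/2$ and $3/2$ times its mean.

The empirical conditional probability of $a_{k+1}$ given $a^k$ is then within a factor $3$ of

$$\frac{\mathrm EN(a^{k+1})}{\sum_a\mathrm EN(a^k,a)} .$$

By independence, this ratio is a convex combination of the numbers $\mu_i(a_{k+1})$. Since $\log3<2$, the lemma follows. ∎

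The next construction makes laws saturating at a negligible cost in entropy. Let $B=(B_{i,j})_{i\in\mathbb Z,\,j\ge1}$ be an array of bits that is stationary in $i$. Assume that each row almost surely has infinitely many zeros and infinitely many ones.

Independently for each $i$, and independently of $B$, draw a depth $D_i\ge1$ with $\mathrm P(D_i\ge j)=1/j$. Then overwrite the first $D_i$ bits of row $i$ with zeros, with ones, or with fresh fair bits, choosing each option with probability $1/3$. Let $X_i\in(0,1)$ have the resulting binary digits. We call this the source *generated by* $B$, with alphabet $[0,1)$.

**Lemma 5.** *The generated source has the following properties.*

*(a) $H([X^l]_j)$ differs from $H(B_{i,t}:1\le i\le l,\ t\le j)$ by $O(l\log(j+1))$.*

*(b) Let $s=o(b)$. Suppose that, conditionally on some information independent of the overwriting, the bits $B_{i,j}$ with $1\le i\le n$ are fixed for $j\le s$ and are i.i.d. fair for $s<j\le b$. Then $[X_1]_b,\dots,[X_n]_b$ are conditionally independent with $\eta_n$-saturating laws, where $\eta_n\to0$ depends only on $\theta$, $s$ and $b$.*

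*Proof.* (a) The first $j$ bits of either version of row $i$ are determined by the other version, the number $\min(D_i,j)$, and that many further bits. This number has entropy at most $\log j$ and mean at most $1+\ln j$.

(b) Conditional independence is immediate. Considering the event $D_i\ge b$ shows that each end symbol has probability at least $1/(3b)$, and every symbol has probability at least $2^{-b}/(3b)$.

Choose an integer $t$ with $2^{-t}<\theta$. Overwriting with zeros or with ones to depth at least $t$ puts $[X_i]_b$ outside $[\theta,1-\theta]$. In all other cases, the digits in positions $\max(s,t)<j\le b$ are i.i.d. fair. So each symbol in $[\theta,1-\theta]$ has probability at most $2^{-b+\max(s,t)}$. Take $\eta_n=\max\{s,t,\log(3b)\}/b$. ∎

*Proof of Theorem 2.* Divide the digit positions into layers $\mathcal I_1=\{1\}$ and $\mathcal I_l=\{(l-1)!+1,\dots,l!\}$ for $l\ge2$. Let $\mathcal E$ be the union of the even layers. It has lower density $0$ and upper density $1$.

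Let $\nu$ be the marginal of the source generated by i.i.d. fair bits. Let $\nu'$ be the marginal when the bits are i.i.d. fair in positions $j\in\mathcal E$ and zero elsewhere. Our source is i.i.d. with law

$$\mu=(1-\beta)\delta_0+\alpha\nu+(\beta-\alpha)\nu' .$$

Revealing the mixture component changes entropy by at most $\log3$. So Lemma 5(a) gives

$$H([X_1]_j)=\alpha j+(\beta-\alpha)\,|\mathcal E\cap[1,j]|+O(\log(j+1)).$$

Hence $\underline d_o=\alpha$ and $\bar d_o=\beta$. By Theorem 1, it remains to prove failure for $0<R<\beta$.

Since $\mu((0,1))=\beta$, we can choose $\theta$ with $\mu([2\theta,1-2\theta])>R$. Let $\mathcal S$ consist of the $n$ for which $b=l!$ with $l$ even. This set is infinite because $b$ takes every large integer value.

For $n\in\mathcal S$, apply Lemma 5(b) with $s=(l-1)!$, conditioning on the first $s$ bits of each row. By convexity, the $b$-bit quantizations of $\nu$ and $\nu'$ are $o(1)$-saturating. The same holds for $\mu$, since the factor $\beta$ changes weights by a constant and the atom at zero only makes an end symbol cheaper. The Q-MAP weights are therefore $o(1)$-saturating along $\mathcal S$. By Lemma 4, so are the input weights, w.h.p. Lemma 3 and (F1) complete the proof. ∎

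### D. Proof of Theorem 4

The distance from $S$ to $\{0,1\}$ is at most $t$ with probability at most $2t$. Since $\mathrm E|Z|\le1$,

$$\mathrm P(X_1\in\{0,1\})\le2\sigma,\qquad \mathrm P(X_1\notin[2\theta,1-2\theta])\le4\theta+2\sigma. \tag{9}$$

*Proof of (i).* Put $s=\lceil\log(1/\sigma)\rceil$. In this proof, $O(1)$ terms are bounded by absolute constants. Given $S=1/2$, the integer $2^s[X_1]_s-2^{s-1}$ has absolute value at most $2|Z|+1$, so its entropy is bounded. Hence $H_s\le ps+O(1)$.

For a lower bound, let $\pi_1$ be the probability that the sample is unclipped and $S=1/2$. Let $\pi_2$ be the probability that it is unclipped and $S\ne1/2$. The conditional densities of $X_1$ on these events are at most $2^s/\pi_1$ and $1/\pi_2$. Also $\pi_2\ge p-2\sigma$ and $\pi_1+\pi_2\ge1-2\sigma$. Conditioning on these events, and using $\sigma s\le1$, gives

$$H_j\ge\pi_1(j-s)_++\pi_2j-2\ge p\min(j,s)+(1-2\sigma)(j-s)_+-O(1).$$

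Therefore

$$(H_j-Rj)-(H_s-Rs)\ge(R-p)(s-j)_++\tfrac34(1-R)(j-s)_+-O(1).$$

By Theorem 3(ii), w.h.p. $|J-s|$ is bounded by a constant depending only on $p$ and $R$. For large $n$ this implies $J<b$, so $2^{-J-1}<\Delta\le2^{-J}$. This proves (i).

*Proof of (ii).* The law of $X_1$ has atoms at the end symbols $0$ and $1$. On $(0,1)$ it has a density between two positive constants. Its quantization is thus $O(1/b)$-saturating, with a constant depending on $p$ and $\sigma$. The Q-MAP weights are then $o(1)$-saturating, and by Lemma 4 so are the input weights, w.h.p.

Take $\theta=(1-R)/16$. By (9), $\pi-R\ge(1-R)/2$ in Lemma 3, which gives $\Delta^2\ge(1-R)^3/1024$. ∎

### E. Proof of Theorem 5

*Proof of (i).* Fix $j$ and $l$. Once $k\ge l$, we can bound $\hat H_k([X^n]_j)$ from above by conditioning on only the last $l$ symbols of the context. By the ergodic theorem and $k=o(n)$, this bound converges almost surely to $H([X_{l+1}]_j\mid[X^l]_j)$. Letting $l\to\infty$ gives

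$$\limsup_{n\to\infty}\hat H_k([X^n]_j)\le H_j\quad\text{almost surely}.$$

By Theorem 3(i), for each fixed $j$, w.h.p. every minimizer has $\log\Delta\le(H_j+150)/R-j$. If $R>\underline d_{\rm r}$, the right side is unbounded below in $j$, which proves (i).

Both remaining examples are time-invariant functions of countably many independent processes, each of which is either i.i.d. or a stationary irreducible aperiodic finite-state Markov chain. Such a product is mixing in the ergodic-theoretic sense, so the examples are ergodic. In both, $X_1\in(0,1)$ almost surely, so for every $R<1$ some $\theta$ meets the hypothesis of Lemma 3.

*Proof of (ii).* Put $N_j=2^{2^{j^2}}$. Let the columns of $B$ be independent stationary processes obeying

$$B_{i,j}=B_{i-N_j,\,j}\oplus E_{i,j},$$

where the $E_{i,j}$ are independent Bernoulli$(2^{-j})$ variables. Windows of $N_j$ consecutive bits in column $j$ form an irreducible aperiodic chain with uniform stationary law. The entropy rate of column $j$ is the binary entropy of $2^{-j}$, which is summable in $j$. By Lemma 5(a), the generated source has $H_j=O(\log(j+1))$.

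Condition on the first $s=\lceil\sqrt{b+1}\,\rceil$ columns. For $j>s$ we have $N_j\ge n$, so the bits $B_{1,j},\dots,B_{n,j}$ are i.i.d. fair. Lemma 5(b) applies, and by Lemma 4 the input weights are $o(1)$-saturating w.h.p. By conditional independence, the law of $[X_{k+1}]_b$ given $[X^k]_b$ is an average of $o(1)$-saturating laws. So the Q-MAP weights are $o(1)$-saturating as well. Lemma 3 proves (ii).

*Proof of (iii).* Give each layer $\mathcal I_l$ an independent stationary switch process $(T_{i,l})_i$. At each step the switch is redrawn from Bernoulli$(d)$ with probability $\epsilon_l=2^{-2^{(l+2)!}}$, and otherwise keeps its value. For $j\in\mathcal I_l$, put $B_{i,j}=T_{i,l}F_{i,j}$, where the $F_{i,j}$ are independent fair bits.

Only $O(\log(j+1))$ layers meet $[1,j]$. By Lemma 5(a), the generated source therefore has $H([X_1]_j)\le dj+O(\log(j+1))$, so $\bar d_o\le d$.

Let $b\in\mathcal I_l$. The switches of layers $l-1$ and $l$ equal $1$ at all times $1,\dots,n$ with probability at least $d^2-2n\epsilon_{l-1}$. This is $d^2-o(1)$ because $n<2^{2^{l!+1}}$. On that event, condition on all switches and on the first $s=(l-2)!$ columns. Since $s/b\le1/(l-1)$, Lemma 5(b) applies. Lemmas 4 and 3 then prove (iii). ∎

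## VI. Conclusion

With the parameters of [1], linearizing the entropy penalty at the true or empirical distribution of a $\Psi^*$-mixing source never lowers the threshold sampling rate. It leaves the threshold unchanged when the information dimension exists, and otherwise it can raise it from any $\alpha$ to any $\beta>\alpha$. The property that can be lost is L-MEP's ability to choose a coarser resolution. That property also explains its accuracy on the perturbed sparse source and its success without mixing.

Two questions remain open here. We have not found a formula for the Q-MAP threshold of a given source when $\underline d_o<\bar d_o$. We also do not know whether Q-MAP with the true weights can fail above $\bar d_o$ for an ergodic source, as the input-weighted decoder can.
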